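# An Iterated-Logarithm Barrier for the Discretization Error of Generic Analytic Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier neural operator (FNO) is defined on a continuum but evaluated on a grid with $N$ points per axis. For smooth activations the resulting error is known to be $O(N^{-s})$ on inputs in $H^s(\mathbb T^d)$, $s>d/2$, so on smooth inputs it decays faster than any power of $N$. We determine how much faster it can be, for a fixed architecture with a nonlinear lifting and $t$ Fourier layers. Let $\log_t$ be the $t$-fold iterated logarithm. For the GeLU activation, with weights and a trigonometric polynomial input of degree $L$ drawn from any joint density, the grid error is
$$\exp\Big(-(1+o(1))\,\frac{N\log_tN}{2L}\Big)$$
in probability. No prescribed positive quadrature rule with the same number of nodes improves the exponent. Outside a null set of weights and inputs, no real-analytic, Lipschitz, non-affine activation improves it by more than a factor of two at all large resolutions, and the sine attains that factor. For entire activations in this class we also bound the error on every nonconstant analytic input. In dimension one, the exponent of that bound is attained along a subsequence for almost all weights. Finally, a Lipschitz, non-affine activation gives a weight-independent geometric rate on analytic inputs if and only if it is entire.

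## 1 Introduction

Neural operators are parameterized maps between function spaces, used as surrogates for the solution maps of partial differential equations. The Fourier neural operator [2] alternates a pointwise activation with a linear map that involves finitely many Fourier coefficients of the current state. An implementation computes these coefficients from a grid, and so differs from the continuum model with the same weights.

Lanthaler, Stuart and Trautner [1] bounded this difference. Their activations are smooth, globally Lipschitz and non-polynomial, the main example being GeLU [16]. For inputs in $H^s(\mathbb T^d)$ with $s>d/2$, they show that the error after $t$ layers satisfies
$$E_t(N)\le CN^{-s}.\tag{1.1}$$
The input alone sets the rate. The depth, the weights and the activation enter only through the constant. It is natural to ask how far this principle extends. The extreme test is a band-limited input, such as the periodic positional encoding discussed in [1], which the grid resolves exactly. We show that the principle extends to geometric rates precisely for entire activations, and that it fails beyond them. On band-limited inputs the rate itself depends on the depth, and each layer adds one iteration of the logarithm.

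The obstruction comes from the Lipschitz hypothesis. A non-affine entire function that is Lipschitz on the real line grows at least exponentially in the complex plane. A composition of $t$ such functions can grow like a tower of height $t$, which limits the decay of its Fourier coefficients. To turn this into a lower bound, one must exclude cancellation between channels, between layers and between aliased modes. We do so by continuing the discretization error to complex weights, where single Fourier modes can be isolated, and then returning to typical real weights with a Remez inequality.

### 1.1 Contributions

For globally Lipschitz, non-affine activations and a fixed architecture, we establish the following.

- **(C1)** A lower bound at infinitely many resolutions, for every real-analytic activation and every prescribed sequence of positive quadrature rules. It holds for almost all weights and almost every band-limited perturbation of any continuous input.
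- **(C2)** The exact exponent, along the full sequence of resolutions and in probability, for GeLU and sine networks on random band-limited inputs. This covers both errors studied in [1]. No prescribed approximation space of the same dimension improves the exponent of the interpolated output.
- **(C3)** An upper bound for every entire activation and nonconstant analytic input, with an exponent that is generically sharp in dimension one. For an activation that is not entire, no geometric rate holds for all weights.

Section 2 fixes notation, and Section 3 states the results. Section 4 evaluates them for common activations and inputs, and Section 5 concludes. The proofs are in the appendices.

### 1.2 Related work

Approximation theory for FNOs [3] asks whether some choice of weights reproduces a target operator. Our question, taken from [1], compares two evaluations of the same weights. Bendahi et al. [4] extend the estimates of [1] to fractional regularity, state space kernels and non-smooth activations. These are algebraic upper bounds. We know of no earlier result that determines the rate for a deep FNO on analytic or band-limited inputs.

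That activations destroy band limitation is discussed by Fanaskov and Oseledets [6] and by Bartolucci et al. [7]. Convolutional neural operators reduce the effect by upsampling [8], and Dilen et al. [5] replace the tensor grid by a rank-1 lattice. Our lower bounds allow arbitrary nodes and arbitrary linear approximation spaces, but always concern approximation of the continuum FNO.

Several ingredients are classical. Geometric and faster convergence of the trapezoidal rule is surveyed by Trefethen and Weideman [9], where rates of the type obtained here for $t=1$ appear. The growth of composite entire functions was studied by Pólya [10]. Iterated logarithms relate fast growth to Taylor coefficients in Sato [11] and to polynomial approximation in Reddy [12]. Those formulas concern one function along a subsequence. Here we need the error of a whole network, for typical weights, and in (C2) at every large resolution.

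Our passage from complex to typical weights is a quantitative form of Lelong's principle that the order of growth in a holomorphic family is constant off a small set [13]. We derive it from the Remez inequality of Brudnyi and Ganzburg [14]. The recovery of Fourier coefficients from trapezoidal sums by Möbius inversion is also classical; see Lyness [15].

## 2 Notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $e_k(x)=e^{2\pi i\langle k,x\rangle}$ and $\widehat v(k)=\int ve_{-k}\,dx$. We write $f^{\circ j}$ for the $j$-fold composition of $f$, and put $\log_j=\log^{\circ j}$ and $\exp_j=\exp^{\circ j}$. Logarithms are natural, and $\log(1/0)=\infty$. The relation $A\sim B$ means $A/B\to1$. Constants $c,C>0$ may change between lines. The coefficient of $z^l$ in a power series $F$ is $[z^l]F$.

The space $\mathcal T_L$, $L\ge1$, consists of the $\mathbb R^{d_a}$-valued trigonometric polynomials with frequencies $|k|_\infty\le L$. It carries Lebesgue measure.

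**Definition 2.1 (Fourier neural operator).** For a continuous input $a:\mathbb T^d\to\mathbb R^{d_a}$, the states $v_j:\mathbb T^d\to\mathbb R^{d_j}$ are
$$v_0=\sigma(Aa+b),\qquad v_{j+1}=\sigma\Big(W_jv_j+\sum_{|k|_\infty\le K}P_j^{(k)}\widehat v_j(k)e_k+b_j\Big),\quad 0\le j<t.$$
The activation acts componentwise, and $P_j^{(-k)}=\overline{P_j^{(k)}}$. The independent real coordinates of all weights and biases form a vector $\theta\in\mathbb R^p$.

This is the model of [1] with $2K+1$ modes per axis. As in the theorems of [1], we measure the error in the state $v_t$.

A *quadrature rule* is a finitely supported probability measure $\mu$ on $\mathbb T^d$. Replacing each coefficient $\widehat v(k)$ in Definition 2.1 by $\int ve_{-k}\,d\mu$ gives states $v_j^\mu$. Set
$$E_t(\mu)=\|v_t-v_t^\mu\|_{L^2(\mu)},\qquad \Delta_\mu(g)=\int g\,d\mu-\int g\,dx.$$
For the uniform measure on $N^{-1}\{0,\dots,N-1\}^d$ we write $v_t^N$, $E_t(N)$ and $\Delta_N$. If $p_t^N$ is the trigonometric interpolant of $v_t^N$ on this grid, we put
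$$E_t'(N)=\|v_t-p_t^N\|_{L^2(\mathbb T^d)}.$$
The quantities $E_t(N)$ and $E_t'(N)$ are those bounded in [1, Theorems 3.2 and 3.3].

For entire $\sigma$ and real-analytic $a$, define
$$\phi(u)=\log\max_{|z|\le e^u}|\sigma(z)|,\qquad m_a(y)=\log\max_{x\in\mathbb T^d,\ |\eta|_1\le y}|a(x+i\eta)|_\infty .$$
Here $0\le y<y_a$, where $y_a\in(0,\infty]$ is the largest number such that $a$ extends holomorphically to $|\operatorname{Im}z|_1<y_a$.

An entire function $\sigma(z)=\sum c_nz^n$ is *regular of order* $\rho\in(0,\infty)$ if
$$\log\max\{|c_n|,|c_{n+1}|\}\sim-\rho^{-1}n\log n.$$
GeLU is regular of order 2, and the sine is regular of order 1.

## 3 Main results

The following assumptions hold throughout.

**Assumptions 3.1.**

- **(A1)** The activation $\sigma:\mathbb R\to\mathbb R$ is globally Lipschitz and not affine.
- **(A2)** The dimension $d$, the widths $d_a,d_0,\dots,d_t$, the depth $t$ and the cutoff $K$ are positive integers that stay fixed as $N\to\infty$.

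Every activation admitted in [1] satisfies (A1). Our first result limits what can be gained by changing the activation or the nodes, or by smoothing the input.

**Theorem 3.2.** *Let $\sigma$ be real-analytic. Fix a continuous input $a^0$, an integer $L\ge1$, and quadrature rules $\mu_N$ with at most $N^d$ nodes. For almost every $(\theta,\tilde a)\in\mathbb R^p\times\mathcal T_L$, the error on the input $a=a^0+\tilde a$ satisfies*
$$\liminf_{N\to\infty}\frac{\log(1/E_t(\mu_N))}{N\log_tN}\le\frac1L.\tag{3.1}$$
*If $\sigma$ is not entire, then moreover $\limsup_NE_t(\mu_N)^{1/N}>0$ for almost every $(\theta,\tilde a)$.*

For regular activations and band-limited inputs we obtain the exact constant, with no passage to a subsequence.

**Theorem 3.3.** *Let $\sigma$ be entire and regular of order $\rho$. Let $(\theta,a)$ be random, with a Lebesgue density on $\mathbb R^p\times\mathcal T_L$.*

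*(i) As $N\to\infty$, in probability,*
$$\frac{\log(1/E_t(N))}{N\log_tN}\to\frac1{\rho L},\qquad \frac{\log(1/E'_t(N))}{N\log_{t+1}N}\to\frac1{2\rho L}.$$

*(ii) Fix quadrature rules $\mu_N$ with at most $N^d$ nodes and subspaces $V_N\subset L^2(\mathbb T^d;\mathbb C)$ of dimension at most $N^d$. For every $\varepsilon>0$, with probability tending to one,*
$$E_t(\mu_N)\ge\exp\Big(-(1+\varepsilon)\frac{N\log_tN}{\rho L}\Big),\qquad \operatorname{dist}_{L^2}\big((v_t)_1,V_N\big)\ge\exp\Big(-(1+\varepsilon)\frac{N\log_{t+1}N}{2\rho L}\Big).$$

Here $(v_t)_1$ is the first channel. The limits do not depend on the widths, the cutoff or the density. Part (ii) shows that the uniform grid is optimal to leading order in the exponent. It also shows that computing the retained Fourier coefficients of $v_t$ exactly would not improve the exponent of $E_t'$.

For a general analytic input the role of $N\log_tN$ is taken by
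$$R_t(N)=\sup_{0\le y<y_a}\Big\{2\pi Ny-\phi^{\circ t}\big(m_a(y)\big)\Big\}.\tag{3.2}$$

**Theorem 3.4.** *Let $\sigma$ be entire, and let $a$ be real-analytic and nonconstant. For every $\theta\in\mathbb R^p$,*
$$\liminf_{N\to\infty}\frac{\log(1/E_t(N))}{R_t(N)}\ge1.$$
*If $d=1$, equality holds for almost every $\theta$.*

When $y_a<\infty$ we have $R_t(N)\sim2\pi y_aN$ (Lemma C.2). An entire activation therefore preserves the geometric rate of the input, whatever the depth and the weights. No other activation satisfying (A1) does so, as the next result shows. It needs no smoothness beyond (A1).

**Proposition 3.5.** *Suppose that $\sigma$ is not the restriction of an entire function, and let the first component of $a$ be $\cos2\pi x_1$. For every $c>0$ there is $\theta\in\mathbb R^p$ such that $E_t(N)\ge e^{-cN}$ for infinitely many $N$.*

The statements about typical weights rest on the following lemma. Write $\mathbb D_r=\{\zeta\in\mathbb C^q:|\zeta|_\infty\le r\}$.

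**Lemma 3.6.** *Let $f_N$ be entire functions on $\mathbb C^q$ with values in complex Hilbert spaces, bounded on each bounded set uniformly in $N$. For $r,\delta>0$ and $0<\varepsilon\le\frac12$ there is $C$ such that*
$$\sup_{\mathbb D_r}\|f_N\|\le C\Big(\sup_S\|f_N\|\Big)^{1-\varepsilon}$$
*for every $N$ and every measurable $S\subset[-r,r]^q$ of measure at least $\delta$.*

We apply it to $f_N=v_t^{\mu_N}-v_t$. It is then enough to find, for each $N$, bounded complex parameters with a large error. They may depend on $N$ and may switch off all channels but one.

## 4 Examples

### 4.1 Activations

GeLU is $z$ times the standard normal distribution function, so
$$\operatorname{GeLU}(z)=\frac z2+\frac1{\sqrt{2\pi}}\sum_{n\ge0}\frac{(-1)^nz^{2n+2}}{2^nn!\,(2n+1)}.$$
Stirling's formula shows that it is regular of order 2. The sine is regular of order 1. By Theorem 3.4 and Lemma C.2, the sine gives equality in (3.1) when $a^0=0$ and the grid is uniform. Thus the constant in Theorem 3.2 is best possible, and GeLU achieves half of it.

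The functions tanh, SiLU and softplus are real-analytic but have complex singularities. So does the common tanh approximation of GeLU. For these activations, convergence is generically no faster than geometric, even on band-limited inputs. Proposition 3.5 shows that the geometric rate can be arbitrarily poor. The estimate (1.1) does not distinguish any of them from GeLU.

### 4.2 Inputs

For GeLU and a scalar input in dimension one, Lemma C.2 gives the following asymptotics.

| Input | $m_a(y)$ as $y\to\infty$ | $R_t(N)$ as $N\to\infty$ |
|---|---|---|
| Analytic, $y_a<\infty$ | not defined | $2\pi y_aN$ |
| $\log\lvert\widehat a(k)\rvert\sim-\kappa k^2$ | $\pi^2y^2/\kappa$ | $N\sqrt{2\kappa\log_tN}$ |
| Trigonometric polynomial of degree exactly $L$ | $2\pi Ly$ | $N\log_tN/(2L)$ |

The middle column follows by comparing $e^{m_a(y)}$ with the maximum and the sum of $|\widehat a(k)|e^{2\pi|k|y}$. The second row includes almost every sample of a Gaussian field with periodized squared-exponential covariance. Such an input has aliasing error at most $e^{-cN^2}$, but the exponent for a generic network is barely superlinear along a subsequence.

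For a prescribed input, the lower limit in Theorem 3.4 need not be a limit. Take GeLU, $K=1$ and $a=\cos8\pi x$. All states have frequencies in $4\mathbb Z$. When $N\equiv2\pmod4$, no frequency below $2N$ is aliased to a retained mode, so the exponent is at least $(2-o(1))R_t(N)$.

## 5 Conclusions

The principle behind (1.1), that the input alone sets the rate, extends to geometric rates exactly when the Lipschitz, non-affine activation is entire. Further smoothness of the input gains little. For GeLU, typical weights and typical band-limited inputs, the gain in the exponent is a $t$-fold logarithm, and other nodes or other analytic activations satisfying (A1) cannot change that order.

The results are asymptotic at a fixed architecture. The error terms are not uniform in depth, and we do not claim that high iterated logarithms can be observed at practical resolutions. Trained weights could also lie in an exceptional null set. For a prescribed analytic input in dimension $d\ge2$, Theorem 3.4 gives only an upper bound on the error.

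# Appendices

## A Aliasing and Fourier coefficients

Put $\tau_v(n)=\sum_{|k|_\infty\ge n}|\widehat v(k)|$. If $v$ has an absolutely convergent Fourier series, then
$$\Delta_N(ve_{-k})=\sum_{\ell\in\mathbb Z^d\setminus\{0\}}\widehat v(k+N\ell).\tag{A.1}$$
The first lemma is the error recursion of [1].

**Lemma A.1.** *For fixed real $\theta$ and $N>2K$,*
$$E_t(N)\le C\max_{j<t}\tau_{v_j}(N-K),\qquad E_t'(N)\le E_t(N)+2\tau_{v_t}(N/2).$$

*Proof.* We have $E_0(N)=0$. The $k$th discrete coefficient of $v_j^N$ differs from $\widehat v_j(k)$ by at most $E_j(N)+|\Delta_N(v_je_{-k})|$. By (A1) and (A.1),
$$E_{j+1}(N)\le C\big(E_j(N)+\tau_{v_j}(N-K)\big),$$
which gives the first bound. Interpolation is an isometry from the normalized grid norm into $L^2$. It fixes the modes with $|k|_\infty<N/2$ and sends every other mode to a mode. This gives the second bound. ∎

In dimension one there is a converse.

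**Lemma A.2.** *Let $v:\mathbb T\to\mathbb C$ be Lipschitz. Suppose that $|\Delta_N(v)|$ and $|\Delta_N(ve_{-1})|$ are at most $\eta_N$ for $N\ge N_0$, where $\eta_{N+1}\le\kappa\eta_N$ and $\kappa<1$. Then $|\widehat v(\pm n)|\le C_\kappa\eta_n$ for $n\ge N_0$. If $v$ is even, the hypothesis on $\Delta_N(v)$ suffices.*

*Proof.* For Lipschitz $g$, put $g^+(n)=\widehat g(n)+\widehat g(-n)$. Then $\Delta_N(g)=\sum_{j\ge1}g^+(jN)$. With $\mathfrak m$ the Möbius function,
$$g^+(n)=\sum_{j\ge1}\mathfrak m(j)\Delta_{jn}(g).$$
The double series behind this identity converges absolutely, because $\sum n^2|\widehat g(n)|^2<\infty$ and an integer $j$ has $O(j^{1/4})$ divisors.

Apply the identity to $g=v$ at $n$ and to $g=ve_{-1}$ at $n+1$. This gives
$$|\widehat v(n)+\widehat v(-n)|\le C_\kappa\eta_n,\qquad |\widehat v(n+2)+\widehat v(-n)|\le C_\kappa\eta_n.$$
The first bound settles the even case. In general we get $|\widehat v(n+2)-\widehat v(n)|\le C_\kappa\eta_n$. Summing these differences and using $\widehat v(n)\to0$ bounds $\widehat v(n)$, and hence also $\widehat v(-n)$. ∎

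The next lemma shows that any rule or space of the given size misses some mode.

**Lemma A.3.** *If $\mu$ has at most $N^d$ nodes, then $|\Delta_\mu(e_k)|\ge(2N+1)^{-d}$ for some $|k|_\infty\le N$. If $\dim V\le N^d$, then $\operatorname{dist}(e_k,V)\ge(N+2)^{-d/2}$ for some $|k|_\infty\le\lceil N/2\rceil$.*

*Proof.* By a dimension count, some trigonometric polynomial $g$ with frequencies in $\{0,\dots,N\}^d$ and $\|g\|_{L^2}=1$ vanishes at the nodes. Then $\Delta_\mu(|g|^2)=-1$. The function $|g|^2$ has frequencies $|k|_\infty\le N$ and coefficients of modulus at most one. This proves the first claim.

The number $J$ of modes in the second claim satisfies $N^d<J\le(N+2)^d$. By Bessel's inequality, their squared distances to $V$ sum to at least $J-N^d\ge1$. ∎

## B Propagation of smallness

We use the following inequality from [14]. If $Q\subset\mathbb R^q$ is a convex body, $S\subset Q$ has positive measure, and $P$ is a real polynomial of degree at most $n$, then
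$$\sup_Q|P|\le\big(4q|Q|/|S|\big)^n\sup_S|P|.$$
It extends to complex coefficients by considering $\operatorname{Re}(e^{i\alpha}P)$. In one variable, Bernstein's ellipse inequality bounds $|P|$ on the unit disc by $(1+\sqrt2)^n\sup_{[-1,1]}|P|$. Applying this in each variable, we obtain $D=D(q,\delta)\ge2$ such that
$$\sup_{\mathbb D_1}|P|\le D^n\sup_S|P|\qquad\text{if }S\subset[-1,1]^q,\ |S|\ge\delta.\tag{B.1}$$

**Lemma B.1.** *Let $S$ and $D$ be as in (B.1), and let $R\ge D^2$. Let $f$ be holomorphic near $\mathbb D_R$ with values in a Hilbert space. If $\|f\|\le B$ on $\mathbb D_R$ and $\|f\|\le\eta B$ on $S$, where $0\le\eta\le1$, then*
$$\sup_{\mathbb D_1}\|f\|\le5B\eta^{1-\log D/\log R}.$$

*Proof.* By testing against unit vectors, scaling and taking limits, we may assume that $f$ is scalar, $B=1$ and $\eta>0$. Cauchy's estimate for $z\mapsto f(z\zeta)$ bounds the homogeneous part of degree $j$ by $R^{-j}$ on $\mathbb D_1$.

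Let $P$ be the Taylor polynomial of degree $n=\lfloor\log(1/\eta)/\log R\rfloor$. Then $|f-P|\le2R^{-n-1}\le2\eta$ on $\mathbb D_1$, so $|P|\le3\eta$ on $S$. By (B.1), $|f|\le5D^n\eta$ on $\mathbb D_1$. Finally, $D^n\le\eta^{-\log D/\log R}$. ∎

*Proof of Lemma 3.6.* Rescale by $r$ and apply Lemma B.1 with $D=D(q,\delta/r^q)$ and $R=D^{1/\varepsilon}$. ∎

For activations that are not entire we need a local version.

**Lemma B.2.** *Let $f_N$ be holomorphic on a common neighborhood $U$ of $\mathbb R^q$ in $\mathbb C^q$, and bounded on compact subsets uniformly in $N$. Suppose that $\|f_N\|^{1/N}\to0$ on a real set of positive measure. Then every real point has a complex neighborhood on which $\|f_N\|^{1/N}\to0$ uniformly.*

*Proof.* By Egorov's theorem the convergence is uniform on a set $S$ of positive measure. Join a density point $\zeta_0$ of $S$ to the given real point by a segment, and put $D=D(q,1)$. Choose $h$ so small that the polydiscs of radius $hD^2$ centered on the segment lie in one compact subset of $U$, and that $|S\cap(\zeta_0+[-h,h]^q)|\ge h^q$.

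Lemma B.1, rescaled by $h$ and with $R=D^2$, gives uniform convergence on $\zeta_0+\mathbb D_h$. If $\zeta_1$ is on the segment and $|\zeta_1-\zeta_0|_\infty\le h$, this polydisc meets $\zeta_1+[-h,h]^q$ in measure at least $h^q$. We may therefore repeat the argument at $\zeta_1$. Finitely many steps reach the given point. ∎

**Application to the network.** Allow the coordinates of $\theta$, and those of $\tilde a$ when it is present, to be complex. Then $P_j^{(k)}$ and $P_j^{(-k)}$ become independent complex matrices, and all Fourier coefficients of $\tilde a$ become independent. We keep the notation $E_t(\mu)$ for the norm of $v_t^\mu-v_t$.

Suppose first that $\sigma$ is entire. By induction on $j$, the states are entire functions of the parameters with values in $C(\mathbb T^d;\mathbb C^{d_j})$. Since $|\int ve_{-k}\,d\mu|\le\|v\|_\infty$, they are bounded on bounded parameter sets uniformly in $\mu$. Thus Lemma 3.6 applies.

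Now let $\sigma$ be only real-analytic. For bounded real parameters, all arguments of $\sigma$ lie in a compact interval independent of $\mu$, and $\sigma$ extends holomorphically near that interval. By induction, a sufficiently small complex change $h$ in the parameters changes these arguments by $O(|h|)$, uniformly in $\mu$. Thus Lemma B.2 applies.

## C Growth lemmas

In this appendix $\sigma$ is entire and $a$ is real-analytic and nonconstant. By the three-circles and three-lines theorems, $\phi$ and $m_a$ are convex and nondecreasing. So is each $\phi^{\circ j}$. Shifting a contour in one coordinate gives
$$|\widehat a(k)|_\infty\le e^{m_a(y)-2\pi y|k|_\infty}.\tag{C.1}$$
In particular, $m_a(y)\ge2\pi y-C$. We also use
$$\exp_j(\lambda\log_jn)\ge n^\lambda\qquad(\lambda\ge1,\ \log_jn\ge1),\tag{C.2}$$
which follows by iterating $e^{\lambda x}\ge\lambda e^x$ for $x\ge1$.

**Lemma C.1.** *For each $j\ge1$ and all large $u$,*
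$$\phi^{\circ j}(u)\ge\exp_j(u-C_j).$$
*If $\sigma$ is regular of order $\rho$, then $\log_j\phi^{\circ j}(u)\sim\rho u$.*

*Proof.* By (A1), the entire function $g(z)=(\sigma(z)-\sigma(0))/z$ is nonconstant and bounded on $\mathbb R$, say by $B$. For a fixed nonreal $z$ and large $r$, the two-constants theorem in a half-disc gives
$$\log|g(z)|\le\log B+\frac{C_z}r\log^+\Big(B^{-1}\max_{|\zeta|=r}|g(\zeta)|\Big).$$
If $\liminf_{u\to\infty}e^{-u}\phi(u)=0$, it follows that $|g|\le B$ on $\mathbb C$. This contradicts Liouville's theorem. Hence $\phi(u)\ge e^{u-C}$ for large $u$. The bound for $\phi^{\circ j}$ follows by induction, since $\exp_j(u)-C\ge\exp_j(u-1)$ for large $u$.

Now let $\sigma$ be regular, let $\varepsilon>0$ be small, and let $r$ be large. The terms $|c_n|r^n$ with $n\ge(2r)^{\rho+\varepsilon}$ sum to at most one. The remaining terms give $\phi(\log r)\le r^{\rho+2\varepsilon}$. Conversely, some $n$ within distance 2 of $r^{\rho-2\varepsilon}$ has $|c_n|\ge n^{-n/(\rho-\varepsilon)}$, and then $|c_n|r^n\ge e^n$. Therefore $\log\phi(u)\sim\rho u$.

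It follows that $\log\phi^{\circ(j+1)}\sim\rho\,\phi^{\circ j}$. Taking $j$ further logarithms completes the induction. ∎

**Lemma C.2.** *Regard $R_t$ as a function of a real variable $n\ge0$. It is convex and nondecreasing, and*
$$R_t(n)/n\to2\pi y_a,\qquad R_t(n)\le n\log_tn+O(n),\qquad R_t(n-K)\sim R_t(n).$$
*If $\sigma$ is regular of order $\rho$ and $y_a=\infty$, then $R_t(n)\sim2\pi nY_n$, where $m_a(Y_n)=\rho^{-1}\log_tn$.*

*Proof.* The function $R_t$ is a supremum of nondecreasing affine functions. The first limit follows because $\phi^{\circ t}(m_a(y))$ is bounded below and is finite for each $y<y_a$.

If $y_a<\infty$, the second assertion is immediate. Otherwise Lemma C.1 gives $\phi^{\circ t}(m_a(y))\ge\exp_t(2\pi y-C)$ for large $y$. For large $n$, the function $nu-\exp_t(u-C)$ decreases when $u\ge C+\log_tn$. This gives the second assertion. By convexity,
$$0\le R_t(n)-R_t(n-K)\le\frac Kn\big(R_t(2n)-R_t(n)\big)=O(\log n),$$
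which gives the third.

In the regular case, $\phi^{\circ t}(m_a(y))=\exp_t((\rho+o(1))m_a(y))$. Fix $0<\varepsilon<1$. Convexity of $m_a$ shows that this quantity is at most $n$ at $y=(1-\varepsilon)Y_n$, for large $n$. Hence $R_t(n)\ge2\pi(1-\varepsilon)nY_n-n$.

For $\lambda\ge1+\varepsilon$, convexity gives $m_a(\lambda Y_n)\ge\lambda(m_a(Y_n)-|m_a(0)|)$. By (C.2) and $Y_n=O(\log n)$,
$$\phi^{\circ t}(m_a(\lambda Y_n))\ge n^{(1-o(1))\lambda}\ge2\pi n\lambda Y_n$$
for large $n$, uniformly in such $\lambda$. Thus $R_t(n)\le2\pi(1+\varepsilon)nY_n+C$. Since $Y_n\to\infty$, the claim follows. ∎

**Lemma C.3.** *Fix real $\theta$, a state $v_j$ and an integer $J>j$. Then*
$$\tau_{v_j}(n)\le\exp\big(-(1-o(1))R_J(n)\big).$$

*Proof.* The nonlocal terms are trigonometric polynomials, so every state extends to $|\operatorname{Im}z|_1<y_a$. Applying (C.1) to $v_j$ gives, for $y$ bounded away from zero,
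$$\tau_{v_j}(n)\le Cn^d\exp\big(m_{v_j}(y)-2\pi ny\big).\tag{C.3}$$
If $y_a<\infty$, take $y$ fixed and arbitrarily close to $y_a$.

Let $y_a=\infty$. We claim that $m_{v_j}(y)\le\phi^{\circ(j+1)}(m_a(y)+C_j)$ for large $y$. This is clear for $j=0$. The nonlocal term in the next layer is bounded by $Ce^{2\pi Ky}$ on $|\operatorname{Im}z|_1\le y$. By Lemma C.1, the logarithm of the modulus of the whole argument of $\sigma$ is therefore at most
$$\phi^{\circ(j+1)}(m_a(y)+C_j)+C\le\phi^{\circ(j+1)}(m_a(y)+C_j+1).$$
The last inequality holds because the slope of $\phi^{\circ(j+1)}$ tends to infinity. Applying $\phi$ proves the claim.

The slope of $m_a$ is eventually bounded away from zero, and $\phi(u)\ge u$ for large $u$. Hence $m_{v_j}(y)\le\phi^{\circ J}(m_a(y+C))$ for large $y$. Bounded values of $y$ contribute only $O(n)$ to the supremum defining $R_J(n)$, whereas $R_J(n)/n\to\infty$. Optimizing (C.3) therefore gives $\log\tau_{v_j}(n)\le-R_J(n)+O(n)$, as required. ∎

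## D Networks with one active channel

A *chain of length $j$* is a function $F=F_j$ generated by
$$F_0(z)=z,\qquad F_{i+1}(z)=\sigma(\beta_i+w_iF_i(z)).$$
For entire $\sigma$, let $\mathcal C_j$ be the set of chains with all $\beta_i=0$ and complex $|w_i|\le1$. Choosing each $w_i$ in turn to maximize the modulus of the next value gives
$$\max_{F\in\mathcal C_j}\log|F(z)|=\phi^{\circ j}(\log|z|),\qquad z\ne0.\tag{D.1}$$

Let $g$ be any component of the input. Use only the first channel in each layer, and set $P_j=0$ for $j<t-1$. For any chain $F$ of length $t$, we can then choose the weights so that
$$(v_{t-1})_1=(v_{t-1}^\mu)_1=F\circ g.$$

Fix a real $\xi$ with $\sigma'(\xi)\ne0$, and fix $|k|_\infty\le K$. In the last layer take $W_{t-1}=0$ and bias $\xi$. Let the only nonzero Fourier weight be $(P_{t-1}^{(k)})_{11}=\zeta\in\mathbb C$. Then
$$\partial_\zeta\big|_{\zeta=0}(v_t^\mu-v_t)_1=\sigma'(\xi)\,\Delta_\mu\big((F\circ g)e_{-k}\big)\,e_k.$$
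Cauchy's estimate gives
$$\big|\Delta_\mu\big((F\circ g)e_{-k}\big)\big|\le\frac Ch\sup_{|\zeta|\le h}E_t(\mu).\tag{D.2}$$
For non-entire $\sigma$, we use this only in the complex neighborhood described in Appendix B.

Averaging over complex parameters now isolates a single Fourier mode.

**Lemma D.1.** *Let $g$ be continuous and $0<h\le1$. Let $F$ be holomorphic near the disc $|z|\le h(\|g\|_\infty+(2L+1)^d)$, and let $T$ be a bounded linear map from $C(\mathbb T^d;\mathbb C)$ to a normed space. If $|k|_\infty\le Ll$, then*
$$h^{2l}\,\big|[z^l]F\big|\,\|Te_k\|\le\sup_{|w|\le h,\ |\alpha_\lambda|\le h}\Big\|T\Big[F\Big(w\Big(g+\sum_{|\lambda|_\infty\le L}\alpha_\lambda e_\lambda\Big)\Big)\Big]\Big\|.$$

*Proof.* Working in each coordinate, write $k$ as a sum of exactly $l$ integer vectors $\lambda$ with $|\lambda|_\infty\le L$. The zero vector is allowed. Let $\lambda$ occur $n_\lambda$ times.

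The coefficient of $w^l$ in the function to which $T$ is applied is $([z^l]F)(g+\sum\alpha_\lambda e_\lambda)^l$. The monomial $\prod\alpha_\lambda^{n_\lambda}$ has degree $l$, so its coefficient contains no factor $g$. That coefficient is
$$([z^l]F)\,\frac{l!}{\prod n_\lambda!}\,e_k.$$
Apply $T$ and Cauchy's estimate. The multinomial coefficient is at least one. ∎

Take $g$ to be the first component of $a^0$, and let $\alpha_\lambda$ be the Fourier coefficients of the first component of $\tilde a$. Combine Lemma D.1 for $T=\Delta_{\mu_N}$ with Lemma A.3 and the zero-mode case of (D.2). For a chain $F$ of length $t$, we obtain
$$\big|[z^l]F\big|\le Ch^{-2l-1}(2N+1)^d\,\sup E_t(\mu_N),\qquad l\ge N/L.\tag{D.3}$$
The supremum is over the networks just described, with $w_0$ replaced by $ww_0$ and with $|w|,|\zeta|,|\alpha_\lambda|\le h$. When $F\in\mathcal C_t$ and $h=1$, all these parameters lie in one polydisc, independent of $F$, $l$ and $N$.

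## E Proof of Theorem 3.2

**Entire activations.** Suppose that (3.1) fails on a set of positive measure. By countable subadditivity, there are $\varepsilon>0$, $N_0$ and a bounded set of positive measure on which
$$E_t(\mu_N)\le\exp\big(-(1+3\varepsilon)L^{-1}N\log_tN\big),\qquad N\ge N_0.$$
By Lemma 3.6, the same bound holds on any fixed complex polydisc, up to a constant and with $2\varepsilon$ in place of $3\varepsilon$. Apply (D.3) with $h=1$ and $N=Ll$. For all large $l$, uniformly over $F\in\mathcal C_t$,
$$\big|[z^l]F\big|\le\exp\big(-(1+\varepsilon)l\log_tl\big).$$
All Taylor coefficients of these chains are also uniformly bounded, by (D.1) on the unit circle.

Let $n$ be large and put $r=\frac12\exp((1+\varepsilon)\log_tn)$. In the Taylor series for $F(r)$, the terms with $l\ge n$ have total modulus at most one. The others have total modulus at most $Cnr^n$. By (D.1), $\phi^{\circ t}(\log r)\le Cn\log n$. However, Lemma C.1 and (C.2) give
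$$\phi^{\circ t}(\log r)\ge\exp_t\big((1+\varepsilon/2)\log_tn\big)\ge n^{1+\varepsilon/2}.$$
This is a contradiction.

**Other real-analytic activations.** Suppose that $E_t(\mu_N)^{1/N}\to0$ on a set of positive measure. We show that $\sigma$ is entire. This proves the last assertion of the theorem, which implies (3.1).

Write $s_n=\sigma^{(n)}(\xi)/n!$. If $t=1$, apply Lemma B.2 at the real parameter point of Appendix D with $\beta_0=\xi$ and $w_0=\zeta=\alpha_\lambda=0$. For a small fixed $h$, (D.3) with $F(z)=\sigma(\xi+z)$ and $N=Ll$ gives $|s_l|^{1/l}\to0$.

If $t\ge2$, let $G$ be the chain of length $t-1$ with all $w_i=1$, with $\beta_0=\xi$, and with $\beta_i=\xi-\sigma(\xi)$ for $i\ge1$. Then $G'(0)=\sigma'(\xi)^{t-1}\ne0$. Consider
$$F^\omega(z)=\sigma(\xi+\omega G(z)).$$
Apply Lemma B.2 at the corresponding real parameter point with the first weight, $\omega$, $\zeta$ and all $\alpha_\lambda$ set to zero. For a small fixed $h$, (D.3) shows that
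$$B_l:=\sup_{|\omega|\le h}\big|[z^l]F^\omega\big|\quad\text{satisfies}\quad B_l^{1/l}\to0.$$

The coefficient of $\omega^n$ in $F^\omega$ is $s_nG^n$, so $|[z^l](s_nG^n)|\le h^{-n}B_l$. Taking $n=1$ shows that $G$ extends to an entire function. For every $z\in\mathbb C$ and every $n$, we then have
$$|s_n|\,|G(z)|^n\le h^{-n}\sum_lB_l|z|^l.$$
Since $G$ is nonconstant, it is unbounded. Hence $|s_n|^{1/n}\to0$ in this case too.

The Taylor series of $\sigma$ at $\xi$ is therefore entire. It agrees with $\sigma$ on $\mathbb R$ by real-analyticity. ∎

## F Proof of Theorem 3.3

The growth argument above gives large Taylor coefficients only along a subsequence. To reach every resolution, we use the last activation of a chain to take a power of the preceding ones, and tune that power to the required degree.

**Lemma F.1.** *Let $\sigma$ be regular of order $\rho$, and fix $j\ge1$. For every large $n$ there are $F\in\mathcal C_j$ and $l\ge n$ such that*
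$$\big|[z^l]F\big|\ge\exp\big(-(1+o(1))\rho^{-1}n\log_jn\big).$$

*Proof.* For $j=1$ this follows from the definition of regularity. Let $j\ge2$ and $\psi=\phi^{\circ(j-1)}$. Primes denote right derivatives.

*Step 1: a radius at which the slope is nearly constant.* For large $u$, convexity and Lemma C.1 give $\phi'(u)\le\phi(u+1)\le\phi(u)^2$. By convexity and the chain rule,
$$\frac{\psi(u)}{2u}\le\psi'(u)\le\psi(u)^{2j}.$$
Put $X=\log n\,\log\log n$ and $I=\{u:X\le\psi(u)\le2X\}$. By Lemma C.1, uniformly on $I$,
$$u\sim\rho^{-1}\log_jn,\qquad c\log n\le\psi'(u)\le(\log n)^C.$$
In particular, $I$ has length at least $(\log n)^{-C}$.

Divide $I$ into $\lceil\log n\rceil$ equal intervals. The ratios of $\psi'$ at their right and left endpoints have product at most $(\log n)^C$. Hence one of these intervals, say $[u-h,u+h]$, satisfies
$$\nu_+\le(1+o(1))\nu_-,\qquad\text{where }\nu_\pm=\psi'(u\pm h).$$
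Also $h\ge(\log n)^{-C}$.

*Step 2: the power.* By regularity, there is an integer $m$ with
$$\frac{n+\sqrt n}{\nu_-}\le m\le\frac{n+\sqrt n}{\nu_-}+2,\qquad |c_m|\ge e^{-Cm\log m}.$$
Since $m\le Cn/\log n$, we have $|c_m|\ge e^{-Cn}$. Put $n_+=m\nu_++\sqrt n$, so that $n_+=(1+o(1))n$.

*Step 3: localization of the coefficients.* By (D.1), choose $G\in\mathcal C_{j-1}$ with $|G(e^u)|=e^{\psi(u)}$. The same formula bounds $|G|$ by $e^{\psi(u\pm h)}$ on the circles of radii $e^{u\pm h}$. Define
$$A_l=\big|[z^l]G^m\big|\,e^{lu-m\psi(u)}.$$
Then $\sum_lA_l\ge1$. Cauchy's estimates on the two circles, together with convexity of $\psi$, give
$$A_l\le\min\big\{e^{-h(l-m\nu_+)},\ e^{-h(m\nu_--l)}\big\}.$$
The indices outside $[n,n_+]$ therefore contribute at most $2e^{-h\sqrt n}/(1-e^{-h})=o(1)$. For large $n$, some $l\in[n,n_+]$ has $A_l\ge1/(2n_+)$. Since $\psi(u)>0$,
$$\big|[z^l]G^m\big|\ge\frac{e^{-n_+u}}{2n_+}.$$

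*Step 4: extraction of the power.* For $|w|=1$, the function $\sigma(wG)$ belongs to $\mathcal C_j$. The average of $w^{-m}\sigma(wG)$ over the unit circle is $c_mG^m$. For some such $w$, therefore,
$$\big|[z^l]\sigma(wG)\big|\ge\frac{e^{-Cn-n_+u}}{2n_+}=\exp\big(-(1+o(1))\rho^{-1}n\log_jn\big).\qquad∎$$

*Proof of Theorem 3.3.* We begin with (ii), and treat its two claims together.

For the first, put
$$f_N=v_t^{\mu_N}-v_t\in L^2(\mu_N),\qquad \omega_N=\frac{N\log_tN}{\rho L}.$$
Apply Lemma F.1 with $j=t$ and $n=\lceil N/L\rceil$, and then (D.3) with $a^0=0$ and $h=1$. There is a fixed $r$ such that
$$\sup_{\mathbb D_r}\|f_N\|\ge e^{-(1+o(1))\omega_N}.\tag{F.1}$$

For the second, let $T_N$ be the orthogonal projection onto $V_N^\perp$, and put
$$f_N=T_N(v_t)_1,\qquad \omega_N=\frac{N\log_{t+1}N}{2\rho L}.$$
With all Fourier weights zero, $(v_t)_1$ can be any chain of length $t+1$ applied to the first input component. Use Lemma F.1 with $j=t+1$ and $n=\lceil(N+1)/(2L)\rceil$. Lemma D.1 with $T=T_N$ and the second part of Lemma A.3 again give (F.1).

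In either case, suppose that the event $\|f_N\|<e^{-(1+\varepsilon)\omega_N}$ has probability at least $2\kappa>0$ along a subsequence. Increase $r$ so that the parameters lie outside the real cube of half-side $r$ with probability at most $\kappa$. The part of the event inside that cube has probability at least $\kappa$. By absolute continuity, it has Lebesgue measure at least some $\delta>0$ independent of $N$. Lemma 3.6 now gives
$$\sup_{\mathbb D_r}\|f_N\|\le Ce^{-(1+\varepsilon/2)\omega_N}$$
along the subsequence. This contradicts (F.1) and proves (ii).

For (i), the lower bounds on the errors follow from (ii), applied to the uniform grid and its interpolation space. Almost surely $a$ has degree exactly $L$, so $m_a(y)=2\pi Ly+O(1)$. Lemma C.2 then gives $R_J(n)\sim n\log_Jn/(\rho L)$ for every $J\ge1$. By Lemmas A.1 and C.3, almost surely,
$$E_t(N)\le e^{-(1-o(1))R_t(N)},\qquad E'_t(N)\le E_t(N)+2e^{-(1-o(1))R_{t+1}(N/2)}.$$
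These are the matching upper bounds. ∎

## G Proofs of Theorem 3.4 and Proposition 3.5

*Proof of Theorem 3.4.* The inequality follows from Lemmas A.1, C.2 and C.3.

Let $d=1$, and suppose that the inequality is strict on a set of positive measure. As in Appendix E, Lemma 3.6 gives an $\varepsilon>0$ such that
$$E_t(N)\le Ce^{-(1+\varepsilon)R_t(N)}$$
for large $N$, on each fixed complex polydisc. Since $R_t$ is convex and tends to infinity, its increments are eventually bounded away from zero. Thus (D.2) and Lemma A.2 apply. For every component $g$ of $a$, they give
$$\big|\widehat{F\circ g}(\pm n)\big|\le Ce^{-(1+\varepsilon)R_t(n)},\qquad n\ge0,\tag{G.1}$$
uniformly over chains $F$ of length $t$ with parameters in a bounded set. The finitely many small $n$ are absorbed into $C$.

Suppose first that $y_a<\infty$. Take $\beta_0=\xi$, and take $w_i=1$ and $\beta_i=\xi-\sigma(\xi)$ for $i\ge1$. Then
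$$\partial_{w_0}\big|_{w_0=0}(F\circ g)=\sigma'(\xi)^tg.$$
By Cauchy's estimate, (G.1) holds with $g$ in place of $F\circ g$. Since $R_t(n)\sim2\pi y_an$, every component of $a$ extends holomorphically to $|\operatorname{Im}z|<(1+\varepsilon)y_a$. This contradicts the definition of $y_a$.

Suppose now that $y_a=\infty$, and put $H(y)=\phi^{\circ t}(m_a(y))$. We have $\varepsilon R_t(n)\ge4\pi n-C$. By (3.2), we also have $R_t(n)\ge2\pi ny-H(y)$ for every $y\ge0$. Summing the Fourier series in (G.1) gives
$$|F(g(z))|\le Ce^{H(y)}\qquad\text{for }|\operatorname{Im}z|\le y+1,$$
with $C$ independent of $y$. Maximize over $F\in\mathcal C_t$, over $z$ and over the components $g$. By (D.1), $H(y+1)\le H(y)+C$, so $H(y)=O(y)$. This contradicts the bound $H(y)\ge\exp_t(2\pi y-C)$ from Lemma C.1. ∎

*Proof of Proposition 3.5.* Put $g_r(x)=\sigma(r\cos2\pi x)$ for $r>0$. Suppose that $\Delta_N(g_r)=O(e^{-cN})$ for every $r$. Each $g_r$ is even and Lipschitz, so Lemma A.2 gives $\widehat g_r(n)=O(e^{-c|n|})$.

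The Chebyshev series of $z\mapsto\sigma(rz)$ on $[-1,1]$ then converges locally uniformly inside the ellipse with semiaxes $\cosh c$ and $\sinh c$. Thus $\sigma|_{[-r,r]}$ extends holomorphically to $r$ times this ellipse. These extensions agree, and the ellipses exhaust $\mathbb C$. This contradicts the hypothesis. Hence some $r$ satisfies
$$\limsup_{N\to\infty}e^{cN}|\Delta_N(g_r)|=\infty.$$

Use only the first channel, and choose the lifting so that $(v_0)_1=g_r(x_1)$. In the first Fourier layer take $W_0=0$ and $(P_0^{(0)})_{11}=1$. In later layers take $(W_j)_{11}=1$. Set all other entries of the $W_j$ and $P_j^{(k)}$ to zero. All states after the lifting are then constant in space.

By (A1), there is a point $\xi$ at which $\sigma'(\xi)$ exists and is nonzero. Choose the biases so that, in each of the $t$ Fourier layers, the continuum argument of $\sigma$ in the first channel equals $\xi$. Since $\Delta_N(g_r)\to0$, the chain rule gives
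$$E_t(N)=\big(|\sigma'(\xi)|^t+o(1)\big)\,|\Delta_N(g_r)|.$$
Therefore $E_t(N)\ge e^{-cN}$ for infinitely many $N$. ∎
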